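# Fair Sparse Regression under Arbitrary Red-Lining: Global Convergence at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The Invex Fair LASSO of Barik and Honorio fits a sparse regression whose responses are shifted by $\pm\gamma$ according to a hidden attribute. We ask whether red-lining, that is, dependence of the hidden attribute on the observed features, can trap this method. For uniformly distributed features it can. For Gaussian features we prove that it cannot, once one scalar in the program is recalibrated. The hidden attributes may be any function of the entire design matrix. The noise may have any symmetric unimodal sub-Gaussian law that is not flat on $[-\gamma,\gamma]$, even one so wide that almost half of the attributes are misclassified. With order $s\log(nd)$ samples, every KKT point is within order $\sqrt{s\log(nd)/n}$ of the truth, and alternating optimization reaches this accuracy at a linear rate from every initialization. For Gaussian noise of variance $\sigma^2$, in high dimension and with enough samples, the method attains the minimax rate, which we show to be $\sigma(1+\sigma^2/\gamma^2)\sqrt{s\log(d/s)/n}$. The proofs rest on a sharp inequality for the total variation distance between centered Gaussians.

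## 1 Introduction

A sensitive attribute that is missing from a dataset is seldom independent of the features that remain. This is the red-lining effect [1], and it is one motivation for the model of Barik and Honorio [2],
$$y=x^\top w^*+\gamma z^*+e,\qquad z^*\in\{-1,1\}\text{ hidden}.$$
If $z^*$ is independent of the centered features $x$, then $\gamma z^*$ acts as extra noise and the standard LASSO is consistent. Under red-lining, $z^*$ is a confounder, and the LASSO can have a bias of order $\gamma$ at every sample size.

In [2], a relaxation is proposed and the true labeling is shown to give a KKT point, provided that $n=\Omega(s^3\log d)$ and the noise decays like $1/\sqrt{\log n}$. That construction does not control the other KKT points, and Proposition 1 below shows that invexity does not control them either. We therefore ask: *how much red-lining can the relaxation withstand, and does the answer change when the noise does not vanish?*

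Other approaches restrict the dependence or give local guarantees. Global results for mixed linear regression [3, 4] take the labels independent of the features. For mixtures of experts, [5] allows a softmax gate orthogonal to the regression vectors, and [6] allows smooth mixing proportions in fixed dimension. Spectral deconfounding [7] needs the confounder to be spread over many features. Arbitrary labels are allowed in [8], where an oracle fit is shown to be a local minimizer, and in [9], which assumes separation and a good initialization. Several of these works treat richer regression models than ours. Table 1 compares only the aspects relevant to our question.

**Table 1.** Comparison with earlier guarantees.

| Paper | Dependence of labels on features | Guarantee |
|---|---|---|
| [3, 4] | None | Global |
| [5] | Parametric, orthogonal gate | Global |
| [8, 9] | Arbitrary | Local |
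| [2] | Not restricted | One accurate KKT point, vanishing noise |
| **This paper** | **Arbitrary** | **All KKT points and initializations, non-vanishing noise** |

**Contribution.**

- **Calibration.** We identify the one value of the bias parameter that makes the estimating equation unbiased under all red-lining.
- **Global guarantees.** For Gaussian features, the calibrated update contracts toward $w^*$ from every point. To our knowledge, this is the first efficient consistent estimator for this model with unrestricted red-lining and non-vanishing noise.
- **The price of red-lining.** For Gaussian noise we prove matching upper and lower bounds. When $\sigma\ge\gamma$, red-lining multiplies the optimal error by a factor of order $\sigma^2/\gamma^2$.

Several tools are borrowed. Correcting a score for Fisher consistency is classical in M-estimation. We pass from a population update to a sample update as in [10], decrease the regularizer as in [11], and bound the LASSO support as in [12]. The lower bound uses moment matching as in [13].

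## 2 Notation and Problem Definition

We observe $X\in\mathbb R^{n\times d}$, with rows $x_i^\top$, and
$$y=Xw^*+\gamma z^*+e,\qquad z^*\in\{-1,1\}^n .$$
The vector $w^*$ is supported in a set $S$ of size $s\ge1$. The noise has i.i.d. entries and is independent of $(X,z^*)$. **The conditional law of $z^*$ given $X$ is arbitrary.** In particular, the samples need not be independent. Inside expectations, $x$ and $e$ denote one feature vector and one noise variable.

Let $\Sigma$ be the covariance of $x$, and let $G$ denote a standard normal variable. We write
$$\|v\|=\sqrt{v^\top\Sigma v},\quad \langle a,a'\rangle_n=\frac{a^\top a'}{n},\quad \|a\|_n^2=\langle a,a\rangle_n,\quad L=\log(nd),\quad \varepsilon_m=\sqrt{\frac{mL}{n}} .$$
For $w\in\mathbb R^d$, put $m(w)=|S\cup\operatorname{supp}w|$ and $\varepsilon(w)=\varepsilon_{m(w)}$. The set $\operatorname{Sign}(r)$ is $\{\operatorname{sign}r\}$ for $r\neq0$ and $[-1,1]$ for $r=0$, and is applied entrywise. The map $\operatorname{clip}$ is the projection onto $[-1,1]$. Positive constants $c,C$ depend only on the eigenvalue bounds in Assumption 1 and may change between occurrences.

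## 3 Our New Optimization Problem and Calibration

**Definition 1 (Fair LASSO with bias parameter $b>0$).** Minimize $\langle M_b(w),Z\rangle+\lambda\|w\|_1$ subject to $\operatorname{diag}(Z)=\mathbf 1$ and $Z\succeq0$, where
$$M_b(w)=\begin{bmatrix}\|Xw-y\|_n^2&\frac bn(Xw-y)^\top\\ \frac bn(Xw-y)&\frac{b^2}{n}I\end{bmatrix}.$$

The Invex Fair LASSO of [2] is the case $b=\gamma$. Red-lining creates two obstacles for it.

The first is bias. At $w^*$, the program labels each sample by the sign of its residual, and
$$\mathbb E\big[\gamma z_i^*+e_i-b\operatorname{sign}(\gamma z_i^*+e_i)\mid X,z^*\big]=\big(\gamma-b\,\mathbb P(|e|\le\gamma)\big)z_i^*$$
for symmetric noise with no atom at $\gamma$. This is uncorrelated with $x_i$ under all red-lining for exactly one $b$.

**Definition 2 (Calibrated Fair LASSO).** This is the program of Definition 1 with $b$ equal to
$$\beta=\frac{\gamma}{\mathbb P(|e|\le\gamma)} .$$

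The second obstacle is the landscape, and it is present even without noise.

**Proposition 1.** *Let $d=1$, $\gamma=1$, $x_i$ be i.i.d. uniform on $[-1,1]$, and $z_i^*=\operatorname{sign}x_i$. Fix $w^*$.*

1. *Let $b=1$, and let $\lambda$ and $\mathbb Ee^2$ tend to $0$ as $n\to\infty$. With probability tending to one, the alternating algorithm of [2], started as prescribed there, stops at a KKT point that is not a global minimizer. This point has $w-w^*\ge1.4$ and mislabels more than a quarter of the samples.*
2. *For every symmetric sub-Gaussian noise and every continuous even loss $\ell$ of polynomial growth, the risk $\mathbb E\,\ell(y-xw)$ has a stationary point with $w-w^*\in(0,2]$.*

This example meets the assumptions of [2], so the sufficiency of the KKT conditions asserted there fails in general. Hanson's theorem [14] needs a common invexity kernel for the objective and the constraints, and the available kernels differ [15, Section 4.2]. Part 2 shows that changing the loss does not remove the spurious stationary point.

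Gaussian features escape this trap because of the following inequality.

**Lemma 1.** *For $0<a<1$ let $T(a)=\max_{r>0}\mathbb P\big(r(1-a)\le|G|\le r(1+a)\big)$. Then $T$ is strictly convex, and*
$$T(a)\le a-\kappa a(1-a),\qquad \kappa:=1-2T(1/2)>0 .$$

In particular, $d_{TV}\big(N(0,\sigma_1^2),N(0,\sigma_2^2)\big)\le|\sigma_1-\sigma_2|/(\sigma_1+\sigma_2)$. The margin is thin: $\kappa\approx0.031$, and $T'(0+)=\sqrt{8/(\pi\mathrm e)}\approx0.968$. Bounds that are tight only up to constants, such as those of [16], would not suffice.

## 4 Our Theoretical Analysis

### 4.1 KKT Conditions

Let $z$ be the first column of a feasible $Z$ with its first entry removed. It ranges over all of $[-1,1]^n$, and the objective equals
$$F(w,z)=\|y-Xw\|_n^2-2b\langle y-Xw,z\rangle_n+b^2+\lambda\|w\|_1 .$$
The program is convex in each block, and $Z=I$ is strictly feasible. Hence the KKT conditions say exactly that each block is optimal given the other.

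An *alternating sequence* starts from any $z_0\in[-1,1]^n$, possibly chosen from the data, and satisfies, for $k\ge1$,
$$w_k\in\arg\min_w\ \|Xw+bz_{k-1}-y\|_n^2+\lambda_k\|w\|_1,\qquad z_k\in\operatorname{Sign}(y-Xw_k).$$
The algorithm of [2] takes $z_0=0$ and a constant $\lambda_k$. For constant $\lambda_k$, KKT points correspond to constant alternating sequences.

### 4.2 Assumptions

**Assumption 1 (Gaussian features).** The $x_i$ are i.i.d. $N(0,\Sigma)$, with $C_{\min}I\preceq\Sigma\preceq C_{\max}I$ and $C_{\min}>0$.

**Assumption 2 (Noise).** The law of $e$ is symmetric and unimodal, and $\mathbb E\exp(e^2/4\sigma^2)\le2$ for some $\sigma\le n\gamma$. We allow $\sigma=0$, meaning $e=0$.

The law $N(0,\sigma^2)$ satisfies the moment condition. The restriction $\sigma\le n\gamma$ excludes only shifts far below the sampling error. No incoherence condition is needed. Our bounds involve
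$$\mu=\mathbb E\Big[1-\frac{2|e|}{\gamma}\ \Big|\ |e|\le\gamma\Big]\in[0,1],$$
which is positive unless the law of $e$ is flat on $[-\gamma,\gamma]$.

### 4.3 Global Guarantees

Assumptions 1 and 2 are in force for the rest of this section.

**Theorem 1 (Global convergence).** *Suppose that $\mu>0$, $A\ge C/\mu$ and $n\ge CA^2\mu^{-2}sL$. Choose $\tau\in[\sigma,\sigma+\gamma]$ and $b$ with $|b-\beta|\le A\tau\varepsilon_s$. Put*
$$\theta=1-\kappa\mu/4,\qquad \lambda_k=A\varepsilon_1\max\{\tau,(\sigma+\gamma)\theta^{k-1}\}.$$
*With probability at least $1-C/(nd)$, every alternating sequence satisfies*
$$\|w_k-w^*\|_2\le C(\sigma+\gamma)\theta^{k}+\frac{CA\tau}{\mu}\sqrt{\frac{sL}{n}}\qquad\text{for all }k\ge1 .$$
*For $\tau=\sigma+\gamma$ the regularizer is constant, and the second term bounds the error of every KKT point.*

For large Gaussian noise, a finer argument gives the optimal dependence on $\sigma/\gamma$.

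**Theorem 2 (Sharp rate).** *Let $e\sim N(0,\sigma^2)$ with $\sigma\ge\gamma$. Suppose that $A\ge C$, $n\ge A^2sL$, $\lambda_k=A\sigma\varepsilon_1$ and $|b-\beta|\le A\sigma\varepsilon_s$. With probability at least $1-C/(nd)$, every alternating sequence satisfies*
$$\Big\|\frac1n\sum_{k=1}^nw_k-w^*\Big\|_2\le CA\,\frac{\sigma^3}{\gamma^2}\sqrt{\frac{sL}{n}} .$$
*In particular, every KKT point obeys this bound.*

**Theorem 3 (Lower bound).** *Let $e\sim N(0,\sigma^2)$ and $s\le d/8$, and put $\rho=\sqrt{s\log(d/s)/n}$. For every estimator $\hat w$, even one that knows $\gamma,\sigma$ and $\Sigma$, there is a model with i.i.d. samples in which $\|\hat w-w^*\|_2\ge c\sigma\rho$ with probability at least $c$. If $\sigma\ge\gamma$, the same holds with $\sigma\rho$ replaced by*
$$\min\{\sigma^3\rho/\gamma^2,\ \gamma^2/\sigma\}.$$

**Proof Sketch.**

- In Subsection 4.4 we bound the worst labeling pointwise and write the noise as a mixture of uniform laws. For each uniform component, the required contraction reduces to Lemma 1.
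- In Subsection 4.5 we transfer this bound to the sample, although $z^*$ may depend on all of $X$.
- In Subsections 4.6 and 4.7 we track the error and the support size together, proving Theorems 1 and 2.
- In Appendix F we prove Theorem 3 with attributes that cancel the regression signal in conditional mean.

### 4.4 Verifying the Contraction in the Population

Write $\Delta=w-w^*$ and $u=x^\top\Delta$. If labels are computed at $w$, then the effective noise in the next LASSO step is
$$\xi(u,z,e)=\gamma z+e-\beta\operatorname{sign}(\gamma z+e-u),$$
where $z$ is the true attribute. With $H(r)=\mathbb E\operatorname{sign}(r+e)$, its mean over $e$ is $\bar\xi(u,z)=\gamma z+\beta H(u-\gamma z)$. Define
$$\Gamma(v,\Delta)=\mathbb E\max_{z=\pm1}(x^\top v)\,\bar\xi(x^\top\Delta,z),$$
$$q(u)=\gamma+\beta H(u-\gamma),\qquad D(t)=t-\mathbb E\big[|G|\,q(t|G|)\big].$$
The maximum inside $\Gamma$ accounts for all possible red-lining.

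**Lemma 2.** *Let $t=\|\Delta\|$. Then*
$$\Gamma(v,\Delta)\le(t-D(t))\|v\|,\qquad \kappa\mu t\le D(t)\le t.$$

*Proof.* The function $H$ is odd and nondecreasing, and $\beta H(\gamma)=\gamma$. So $q$ is nondecreasing and $q(0)=0$, which gives $D(t)\le t$.

For $u\ge0$ we have $\bar\xi(u,1)=q(u)$. By symmetry and unimodality, $H(u+\gamma)-H(u-\gamma)\le2H(\gamma)$. Therefore
$$0\le\bar\xi(u,-1)=\beta H(u+\gamma)-\gamma\le q(u).$$
Since $\bar\xi(-u,-z)=-\bar\xi(u,z)$, we get $|\bar\xi(u,z)|\le q(|u|)$ for all $u$ and $z$. The expected product of two nonnegative variables with given laws is largest when they are comonotone. Thus
$$\Gamma(v,\Delta)\le\mathbb E\big[|x^\top v|\,q(|x^\top\Delta|)\big]\le\|v\|\,\mathbb E\big[|G|q(t|G|)\big].$$

By Khinchine's theorem [17], $e$ has the law of $RV$, where $V$ is uniform on $[-1,1]$ and $R\ge0$ is independent of $V$. Hence $H(r)=\mathbb E\operatorname{clip}(r/R)$, reading $\operatorname{clip}(r/0)$ as $\operatorname{sign}r$. Put $\omega(R)=\min\{1,\gamma/R\}$. Conditioning on $R$ gives
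$$\mathbb P(|e|\le\gamma)=\mathbb E\omega(R),\qquad \mu=\frac{\mathbb E(1-R/\gamma)_+}{\mathbb E\omega(R)},\qquad q=\frac{\mathbb E[\omega(R)q_R]}{\mathbb E\omega(R)},\tag{1}$$
where $q_R(u)=\gamma+\gamma\operatorname{clip}((u-\gamma)/R)/\omega(R)$.

For fixed $R>0$, the function $q_R$ is Lipschitz and vanishes at $0$. Integration by parts gives
$$D_R(t):=t-\mathbb E\big[|G|q_R(t|G|)\big]=t\big(1-\mathbb Eq_R'(t|G|)\big).$$
If $R\ge\gamma$, then $q_R(u)=\min\{u,\gamma+R\}$ for $u\geq 0$, so
$$D_R(t)=t\,\mathbb P(t|G|>\gamma+R)\ge0.\tag{2}$$
If $R=a\gamma$ with $0<a<1$, then $q_R'$ equals $1/a$ on $(\gamma(1-a),\gamma(1+a))$ and vanishes elsewhere. Lemma 1 yields
$$D_R(t)\ge t\big(1-T(a)/a\big)\ge\kappa t(1-R/\gamma).$$
This extends to $R=0$ by dominated convergence. Averaging with the weights in (1) gives $D(t)\ge\kappa\mu t$. ∎

The next lemma says that, for large Gaussian noise, the length of the population step is at most a constant times the progress it makes.

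**Lemma 3.** *If $e\sim N(0,\sigma^2)$, then $\mu\ge c\min\{1,\gamma^2/\sigma^2\}$. If also $\sigma\ge\gamma$, then*
$$\Gamma(v,\Delta)-v^\top\Sigma\Delta\le C\,D(\|\Delta\|)\,\|v\|.$$

### 4.5 Verifying the Contraction for Finite Samples

By (1) and Jensen's inequality, $\mathbb P(|e|\le\gamma)\ge\mathbb E\frac{\gamma}{\gamma+R}\ge\frac{\gamma}{\gamma+2\mathbb E|e|}$. Hence $\gamma\le\beta\le\gamma+C\sigma$. It follows that
$$|\gamma z+e-\beta\zeta|\le C(\sigma+|e|+|u|)\qquad\text{for all }z=\pm1,\ \zeta\in\operatorname{Sign}(\gamma z+e-u).\tag{3}$$
Indeed, this is immediate if $\zeta=z$, and otherwise $\gamma\le|e-u|$.

**Lemma 4.** *Let $n\ge CL$. With probability at least $1-C/(nd)$, we have $\|e\|_n\le C\sigma$ and*
$$\|v\|\le4\|Xv\|_n+C\varepsilon_1\|v\|_1\qquad\text{for all }v\in\mathbb R^d.\tag{4}$$
*On the same event, for all $1\le m\le n/L$ and all $m$-sparse $v,\Delta$,*
$$|\langle Xv,X\Delta\rangle_n-v^\top\Sigma\Delta|\le C\varepsilon_m\|v\|\|\Delta\|.\tag{5}$$
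*If moreover $\|\Delta\|\le n^2\gamma$ and $z\in\operatorname{Sign}(y-X(w^*+\Delta))$, then*
$$\langle Xv,\gamma z^*+e-\beta z\rangle_n\le\Gamma(v,\Delta)+C\varepsilon_m(\sigma+\|\Delta\|)\|v\|.\tag{6}$$

The rest of the analysis is deterministic and takes place on this event. The first of the next two lemmas keeps the iterates sparse, and the second describes one step.

**Lemma 5.** *Let $K>0$, $B\ge1$, $A\ge CB$, $A\varepsilon_s\le1$ and $\lambda=AK\varepsilon_1$. Suppose that $\|\xi\|_n\le BK$ and that $w^+$ minimizes $\|X(w-w^*)-\xi\|_n^2+\lambda\|w\|_1$. Then*
$$\|w^+-w^*\|\le CBK,\qquad\varepsilon(w^+)\le CB/A\le1/2.$$

**Lemma 6.** *Let $z\in\operatorname{Sign}(y-Xw)$, and let $w^+$ be a LASSO update from $z$ with regularizer $\lambda$. Put $t=\|w-w^*\|$ and $t^+=\|w^+-w^*\|$. Suppose that $\varepsilon(w),\varepsilon(w^+)\le1/2$, $t\le n^2\gamma$ and $|b-\beta|\le\lambda\sqrt s$. With*
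$$\eta=(\sigma+t+t^+)\big(\varepsilon(w)+\varepsilon(w^+)\big)+\lambda\sqrt s,$$
*we have*
$$t^+\le t-D(t)+C\eta,\tag{7}$$
$$\lambda\sqrt{m(w^+)}\le C(t+t^++\eta).\tag{8}$$
*For Gaussian noise with $\sigma\ge\gamma$, we also have*
$$\lambda\sqrt{m(w^+)}\le C\big(D(t)+\|X(w^+-w)\|_n+\eta\big).\tag{9}$$

### 4.6 Verifying Global Convergence

*Proof of Theorem 1.* Put $\nu=\kappa\mu$ and
$$K_k=\max\{\tau,(\sigma+\gamma)\theta^{k-1}\},\quad t_k=\|w_k-w^*\|,\quad h_k=K_k\varepsilon(w_k),\quad \ell_k=\lambda_k\sqrt s=A\varepsilon_sK_k.$$
Then $\lambda_k\sqrt{m(w_k)}=Ah_k$, $\ \theta K_k\le K_{k+1}\le K_k$, and $|b-\beta|\le\ell_k\le K_k$.

For any $z_0$, we have $\|\gamma z^*+e-bz_0\|_n\le CK_1$. Lemma 5 gives $t_1\le C_0K_1$ and $\varepsilon(w_1)\le C_0/A$ for a constant $C_0$. We prove by induction that
$$t_k\le(C_0+2)K_k,\qquad\varepsilon(w_k)\le1/2.\tag{10}$$

Assume (10) up to index $k$. Then $t_k\le n^2\gamma$, because $\sigma\le n\gamma$ and $n\ge C$. By (3) and (5), $\|\gamma z^*+e-bz_k\|_n\le CK_{k+1}$. Lemma 5 gives $t_{k+1}\le CK_{k+1}$ and $\varepsilon(w_{k+1})\le1/2$. Lemma 6 therefore applies, with $\eta\le C(h_k+h_{k+1})+\ell_{k+1}$. By (7) and Lemma 2,
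$$t_{k+1}\le(1-\nu)t_k+C_1(h_k+h_{k+1}+\ell_{k+1}).$$
Insert this in (8) and use $A\ge C$ to absorb $h_{k+1}$:
$$h_{k+1}\le\frac{C_2}{A}(t_k+h_k+\ell_{k+1}).$$
The constants $C_1,C_2\ge1$ do not depend on $k$ or $A$.

Let $P_k=t_k+4C_1h_k$, and require $A\ge\max\{10C_1C_2/\nu,\,4C_0C_1\}$. Then $P_1\le(C_0+1)K_1$, and the last two displays give
$$P_{k+1}\le(1-\nu/2)t_k+2C_1h_k+2C_1\ell_{k+1}\le(1-\nu/2)P_k+2C_1\ell_{k+1}.$$
The same recursion holds at all earlier indices. Since $K_j\le\theta^{j-k-1}K_{k+1}$ for $j\le k+1$, and $\sum_{i\ge0}((1-\nu/2)/\theta)^i\le4/\nu$, we obtain
$$P_{k+1}\le(C_0+1)\theta^kK_1+\frac{8C_1A\varepsilon_s}{\nu}K_{k+1}.$$
The sample size condition ensures $8C_1A\varepsilon_s\le\nu$, which closes the induction. Substituting $K_{k+1}\le\tau+\theta^kK_1$ proves the stated bound. For a KKT point, take the constant sequence and let $k\to\infty$. ∎

### 4.7 Verifying the Sharp Rate

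*Proof of Theorem 2.* Write $\lambda=A\sigma\varepsilon_1$. Here $\|\gamma z^*+e-bz\|_n\le C\sigma$ for every $z\in[-1,1]^n$. By Lemma 5, $t_k=\|w_k-w^*\|\le C\sigma$ and $\varepsilon(w_k)\le C/A$ for all $k\geq 1$. So Lemma 6 applies at every step.

Let $\delta_k=\|X(w_{k+1}-w_k)\|_n$. Optimality of the two updates gives
$$F(w_{k+1},z_{k+1})\le F(w_{k+1},z_k)\le F(w_k,z_k)-\delta_k^2 .$$
Also $\|y-Xw_k\|_n\le C\sigma$ and $\lambda\|w_k-w^*\|_1\le C\lambda\sqrt{m(w_k)}\,t_k\le C\sigma^2$. Hence $\big|F(w_k,z_k)-\lambda\|w^*\|_1\big|\le C\sigma^2$. It follows that $\sum_k\delta_k^2\le C\sigma^2$, and so
$$\sum_{k=1}^n\delta_k\le C\sigma\sqrt n\le Cn\lambda\sqrt s.$$

Put $\mathcal D=\sum_{k=1}^nD(t_k)$ and $\mathcal E=\sigma\sum_{k=1}^{n+1}\varepsilon(w_k)$. Sum (7) and (9) over $k\le n$, using $t_1+A\sigma\varepsilon(w_1)\le C\sigma\le Cn\lambda\sqrt s$:
$$\mathcal D\le C(\mathcal E+n\lambda\sqrt s),\qquad A\mathcal E\le C(\mathcal D+\mathcal E+n\lambda\sqrt s).$$
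For $A\ge C$, these imply $\mathcal D\le Cn\lambda\sqrt s$. By Lemmas 2 and 3, $D(t)\ge c\gamma^2t/\sigma^2$. Thus $\frac1n\sum_{k\le n}t_k\le C(\sigma^2/\gamma^2)\lambda\sqrt s$, and the triangle inequality completes the proof. ∎

**Corollary 1.**

1. *(Minimax rate.) Let $e\sim N(0,\sigma^2)$, $s\le d/8$, $\log(nd)=O(\log(d/s))$ and $n\ge C(1+\sigma/\gamma)^8sL$. The minimax $\ell_2$ error under arbitrary red-lining, in probability, is of order*
$$\sigma\Big(1+\frac{\sigma^2}{\gamma^2}\Big)\sqrt{\frac{s\log(d/s)}{n}},$$
*and the calibrated alternating algorithm attains it.*
2. *(The original program.) If $\sigma\le\gamma/\sqrt{2\log n}$ and $n\ge CsL$, then with probability at least $1-C/(nd)$, every KKT point for $b=\gamma$ and $\lambda=C(\sigma+\gamma)\varepsilon_1$ has error $O(\gamma\varepsilon_s)$.*
3. *(Hidden attributes.) In Theorem 1, fix $\gamma$, $\sigma$, $A$ and the noise law, and let $sL/n\to0$ and $k\to\infty$. Then $z_k$ mislabels a fraction at most $\mathbb P(e>\gamma)+o_P(1)$ of the samples. This matches the sign rule with $w^*$ known.*

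*Proof.* For part 1, combine Theorem 3 with Theorem 2 when $\sigma\ge\gamma$. When $\sigma<\gamma$, use Theorem 1 with $\tau=\sigma$ and $\mu\ge c$ instead; $O(\log(n\gamma/\sigma))$ iterations suffice.

In part 2, $\mathbb P(|e|>\gamma)\le2/\sqrt n$. Hence $\beta-\gamma\le4\gamma/\sqrt n$ and $\mu\ge1-2\mathbb E|e|/\gamma\ge1/2$. Apply Theorem 1 with $\tau=\sigma+\gamma$.

For part 3, fix $a>0$. A mislabeled sample has $z_i^*e_i\le a-\gamma$ or $|x_i^\top(w_k-w^*)|\ge a$. The $z_i^*e_i$ are i.i.d. copies of $e$, and by (5) the second case covers a fraction at most $Ct_k^2/a^2\to0$. Now let $a\to0$. ∎

If $z^*$ is independent of $X$ and $\sigma\ge\gamma$, the standard LASSO has error of order $\sigma\sqrt{s\log d/n}$ [12]. The factor $\sigma^2/\gamma^2$ in part 1 is therefore due to red-lining alone.

## 5 Scope of the Results

As in [2], we take $\gamma$ as known. We also use the noise law, through $\beta$ and the tuning constants $\sigma$ and $\mu$. Our theorems locate all KKT points but do not assert that there is only one. By Proposition 1, Assumption 1 cannot be weakened to sub-Gaussian or log-concave features. Below the sample size in Corollary 1(1), Theorems 2 and 3 remain valid under their own hypotheses but need not match.

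---

# Supplementary Material

## A Proof of Lemma 1

Put $a=\tanh(\vartheta/2)$, so that $(1+a)/(1-a)=\exp\vartheta$. With $\varphi$ and $\Phi$ the standard normal density and distribution function,
$$T=\max_{r>0}\,2\big(\Phi(r\exp\vartheta)-\Phi(r)\big).$$
The unique maximizer solves $\exp(\vartheta)\varphi(r\exp\vartheta)=\varphi(r)$, that is,
$$r^2=\frac{\vartheta\exp(-\vartheta)}{\sinh\vartheta}=\vartheta(\coth\vartheta-1).$$
At this point $dT/d\vartheta=2r\varphi(r)$. Hence $T'(a)=4r\varphi(r)\cosh^2(\vartheta/2)$, and
$$\log T'(a)=\text{const}+\tfrac12\log\frac{\vartheta}{\sinh\vartheta}-\frac\vartheta2\coth\vartheta+2\log\cosh\frac\vartheta2 .$$
Using $\tanh(\vartheta/2)=\coth\vartheta-1/\sinh\vartheta$, the derivative in $\vartheta$ is
$$\frac1{2\vartheta}-\frac1{\sinh\vartheta}+\frac{\vartheta}{2\sinh^2\vartheta}=\frac1{2\vartheta}\Big(1-\frac{\vartheta}{\sinh\vartheta}\Big)^2>0 .$$
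So $T$ is strictly convex. Since $T(0+)=0$ and $T(1-)=1$, the function $a-T(a)$ is strictly concave and vanishes at both endpoints. Its value at $1/2$ is $\kappa/2$, which is therefore positive. Concavity gives $a-T(a)\ge\kappa\min\{a,1-a\}\ge\kappa a(1-a)$. ∎

## B Proof of Proposition 1

**Part 1.** Fix any value in $[-1,1]$ for the sign of zero. The errors $\Delta_k=w_k-w^*$ obey $\Delta_{k+1}=U_n(\Delta_k)$. The map $U_n$ is a nondecreasing step function, because soft thresholding and each map $a\mapsto-x_i\operatorname{sign}(z_i^*+e_i-ax_i)$ are nondecreasing. By the law of large numbers, in probability,
$$\Delta_1\to\frac{\mathbb E|x|}{\mathbb Ex^2}=\frac32,\qquad U_n(a)\to\frac{2\,\mathbb E[|x|\mathbf 1\{a|x|>1\}]}{\mathbb Ex^2}=3(1-a^{-2})\quad(a\ge1),$$
and $\sup U_n\le3+o_P(1)$.

Since $3(1-1.4^{-2})>1.4$, all iterates lie in $[1.4,4]$ with probability tending to one. They form a monotone sequence with finitely many values, so they stop at a KKT point. This point mislabels every sample with $1.4|x_i|>1+z_i^*e_i$, and the fraction of such samples tends to $2/7$.

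Finally, $\min_zF(w^*+a,z)$ converges uniformly on $[0,4]$ to $\mathbb E\big(\big|1-a|x|\big|-1\big)^2$. This continuous function vanishes at $0$ and is positive on $[1.4,4]$. So the KKT point is not a global minimizer.

**Part 2.** The function $\bar\ell(r)=\mathbb E\ell(r+e)$ is even and continuous. The risk at $w^*+a$ is $Q(a)=a^{-1}\int_0^a\bar\ell(1-u)\,du$, with $Q(0)=\bar\ell(1)$. Therefore
$$2Q'(2)=\bar\ell(-1)-Q(2)=Q(0)-Q(2)=-2Q'(a_0)$$
for some $a_0\in(0,2)$, by the mean value theorem. By continuity, $Q'$ vanishes somewhere in $[a_0,2]$. ∎

## C Proof of Lemma 3

For Gaussian noise, $R/\sigma$ has the $\chi_3$ law, and $\mathbb E\omega(R)=\mathbb P(|e|\le\gamma)\le\min\{1,\gamma/\sigma\}$. By (1),
$$\mu\ge\frac{\mathbb P(R\le\gamma/2)}{2\,\mathbb E\omega(R)}\ge c\min\{1,\gamma^2/\sigma^2\}.$$

Now let $\sigma\ge\gamma$. We claim that
$$D(t)\ge ct\min\{1,(\gamma^2+t^2)/\sigma^2\}.\tag{11}$$
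For $t\le\gamma$ this follows from Lemma 2. For $t>\gamma$, put $r=\min\{t,\sigma\}\ge\gamma$. The event $r\le R\le2r$ has probability at least $c(r/\sigma)^3$. On it, $\omega(R)\ge\gamma/(2r)$, and (2) gives $D_R(t)\ge t\,\mathbb P(|G|>3)$. Since $D_R\ge0$ for all $R$, averaging gives $D(t)\ge ctr^2/\sigma^2$. This proves (11).

Let $\Psi(r)=r-\beta H(r)$. Then $\bar\xi(u,z)-u=-\Psi(u-\gamma z)$ and $\Psi(\pm\gamma)=0$. Moreover,
$$\Psi'(r)=1-\frac{\exp(-r^2/2\sigma^2)}{p},\qquad p=\frac1\gamma\int_0^\gamma\exp(-r^2/2\sigma^2)\,dr\in\Big[1-\frac{\gamma^2}{2\sigma^2},1\Big].$$
Thus $|\Psi'(r)|\le2\min\{1,(\gamma^2+r^2)/\sigma^2\}$. Integrating from $-\gamma z$ to $u-\gamma z$ gives
$$\max_z|\bar\xi(u,z)-u|\le C|u|\min\{1,(\gamma^2+u^2)/\sigma^2\}.$$
For $u=x^\top\Delta\sim N(0,t^2)$, the $L^2$ norm of the right side is at most $CD(t)$, by (11). Finally,
$$\Gamma(v,\Delta)-v^\top\Sigma\Delta=\mathbb E\max_z(x^\top v)\big(\bar\xi(u,z)-u\big),$$
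and the Cauchy–Schwarz inequality completes the proof. ∎

## D Proof of Lemma 4

**Standard bounds.** Markov's inequality applied to $\exp(\sum_ie_i^2/4\sigma^2)$ gives $\|e\|_n\le C\sigma$ with probability at least $1-\exp(-n)$.

Theorem 1 of [18] states that, with probability at least $1-C\exp(-cn)$, all $v$ satisfy
$$\|Xv\|_n\ge\tfrac14\|v\|-9\sqrt{\max_j\Sigma_{jj}\,\log(d)/n}\;\|v\|_1.$$
This gives (4).

On a fixed set of at most $2m$ coordinates, the whitened sample covariance is within $C\max\{\delta,\delta^2\}$ of the identity in operator norm with probability at least $1-2\exp(-r)$, where $\delta=\sqrt{(m+r)/n}$ [19, Theorem 4.6.1]. Taking $r=CmL$ and a union bound gives (5).

We also restrict to the event $\max_i\|x_i\|_\infty\le nd$. This is permissible because $\mathbb P(\|x\|_\infty>nd)\le C(nd)^{-3}$.

**A Bernstein bound under red-lining.** Suppose that $|f(x,z,e)|\le W(x,e)$ and $\mathbb E\exp(W/K)\le2$. Put $\mathbb E^+f=\mathbb E_x\max_z\mathbb E_ef$. Condition on $(X,z^*)$, integrate out the noise, and bound each factor by its maximum over $z$. The resulting factors depend only on the respective $x_i$, so they are independent. For $0<\alpha\le1/(2K)$, the inequality $\exp(\alpha f)\le1+\alpha f+\alpha^2W^2\exp(\alpha W)$ then gives
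$$\mathbb E\exp\Big(\alpha\sum_if(x_i,z_i^*,e_i)\Big)\le\Big(\mathbb E_x\max_z\mathbb E_e\exp(\alpha f)\Big)^n\le\exp\big(n\alpha\,\mathbb E^+f+Cn\alpha^2K^2\big).$$
Take $\alpha=\varepsilon_m/(2K)$. For any constant $C'$ there is then a constant $C$ such that
$$\frac1n\sum_if(x_i,z_i^*,e_i)\le\mathbb E^+f+CK\varepsilon_m\tag{12}$$
with probability at least $1-\exp(-C'mL)$.

**Discretization.** Let $\Delta$ be $m$-sparse with $t=\|\Delta\|\le n^2\gamma$. Round its coordinates toward zero to multiples of $\gamma(nd)^{-5}$, obtaining $\Delta^0$. Then $\|\Delta^0\|\le Ct$, and $|x^\top(\Delta-\Delta^0)|\le\gamma n^{-3}$ whenever $\|x\|_\infty\le nd$. On each support of size at most $m$, let $v$ range over a $1/n$-net of the Euclidean unit sphere. There are at most $\exp(CmL)$ pairs $(v,\Delta^0)$.

For each pair, define
$$\mathcal B=\big\{\big||e-x^\top\Delta^0|-\gamma\big|\le\gamma n^{-3}\big\},\qquad f_1=(x^\top v)\,\xi(x^\top\Delta^0,z,e),\qquad f_2=2\beta|x^\top v|\mathbf 1_{\mathcal B}.$$
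On $\mathcal B$ we have $\gamma\le2|e-x^\top\Delta^0|$. Together with (3) and $\beta\le\gamma+C\sigma$, this bounds $|f_1|$ and $|f_2|$ by
$$W=C|x^\top v|\big(\sigma+|e|+|x^\top\Delta^0|\big).$$
As a product of sub-Gaussian variables, $W$ admits $K=C(\sigma+\|\Delta^0\|)$. If $K=0$, both functions vanish. By a union bound, (12) holds for both functions, all pairs and all $m$, with probability at least $1-C/(nd)$.

**Removing the discretization.** A sum of independent symmetric unimodal variables is symmetric unimodal [17]. So $e-x^\top\Delta^0$ has density at most $1/(2|r|)$ at $r\ne0$, and $\mathbb P(\mathcal B)\le4n^{-3}$.

Outside $\mathcal B\cup\{\|x\|_\infty>nd\}$, the numbers $\gamma z+e-x^\top\Delta$ and $\gamma z+e-x^\top\Delta^0$ are nonzero and have the same sign, for both values of $z$. By (3) and Cauchy–Schwarz,
$$\mathbb Ef_2+|\Gamma(v,\Delta^0)-\Gamma(v,\Delta)|\le C(\sigma+t)/n .$$
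For the same reason, the left side of (6) is at most the sample mean of $f_1+f_2$. Since $\mathbb E^+f_1=\Gamma(v,\Delta^0)$ and $1/n\le\varepsilon_m$, we obtain (6) for $v$ in the net.

Moving $v$ by at most $1/n$ within its support changes the left side of (6) and $\Gamma(v,\Delta)$ by at most $C(\sigma+t)/n$, by (3), (5) and $\|e\|_n\le C\sigma$. So (6) holds for all $m$-sparse unit vectors, and then for all $m$-sparse $v$ by positive homogeneity. ∎

## E Proofs of Lemmas 5 and 6

Let $w^+$ minimize $\|X(w-w^*)-\xi\|_n^2+\lambda\|w\|_1$. Put $\Delta^+=w^+-w^*$, $t^+=\|\Delta^+\|$ and $a=\|X\Delta^+\|_n$. Stationarity reads
$$\tfrac2nX^\top(\xi-X\Delta^+)=\lambda g,\qquad g\in\partial\|w^+\|_1.$$
Since $g^\top\Delta^+\ge\|\Delta^+\|_1-2\|\Delta_S^+\|_1$, multiplying by $\Delta^+$ gives
$$a^2+\tfrac\lambda2\|\Delta^+\|_1\le\langle X\Delta^+,\xi\rangle_n+C\lambda\sqrt s\,t^+.\tag{13}$$
For a nonempty $J\subseteq\operatorname{supp}w^+$, let $v_J$ equal $g/\sqrt{|J|}$ on $J$ and zero elsewhere. Then $\|v_J\|_2=1$ and
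$$\tfrac\lambda2\sqrt{|J|}=\langle Xv_J,\xi-X\Delta^+\rangle_n.\tag{14}$$

**Proof of Lemma 5.** Here $\lambda\sqrt s\le K$, so (13) gives $a^2+\lambda\|\Delta^+\|_1\le B^2K^2+CKt^+$. By (4),
$$t^+\le4BK+C\sqrt{Kt^+}+C(B^2K+t^+)/A .$$
Since $A\ge CB$, we conclude that $t^+\le CBK$, and then $a\le CBK$.

For $|J|\le n/L$, (14) and (5) give $\lambda\sqrt{|J|}\le CBK$, that is, $\varepsilon_{|J|}\le CB/A$. Because $\varepsilon_{\lfloor n/L\rfloor}\ge1/\sqrt2$, the support has no subset of size $\lfloor n/L\rfloor$. The bound therefore applies to the whole support. Adding $\varepsilon_s\le1/A$ completes the proof. ∎

**Proof of Lemma 6.** Take $\xi=\gamma z^*+e-bz$, $\Delta=w-w^*$ and $m=\max\{m(w),m(w^+)\}$. By (5), (6) and $\|(b-\beta)z\|_n\le\lambda\sqrt s$, every $m$-sparse $v$ satisfies
$$\langle Xv,\xi\rangle_n\le\Gamma(v,\Delta)+C\eta\|v\|.\tag{15}$$
Use this with $v=\Delta^+$ in (13), and apply (5) and Lemma 2:
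$$\big(1-C\varepsilon(w^+)\big)(t^+)^2\le\big(t-D(t)+C\eta\big)t^+ .$$
This proves (7), since $\varepsilon(w^+)t^+\le\eta$. If $t^+=0$, then (7) follows from $D(t)\le t$.

Next let $J=\operatorname{supp}w^+$, so that $\lambda\sqrt{m(w^+)}\le\lambda\sqrt{|J|}+\eta$. We may assume that $J$ is nonempty. Combining (14), (15), (5) and $\Gamma(v_J,\Delta)\le Ct$ gives (8).

For (9), split the right side of (14) as
$$\langle Xv_J,\xi-X\Delta\rangle_n+\langle Xv_J,X(w-w^+)\rangle_n .$$
By (15), (5) and Lemma 3, the first term is at most $C(D(t)+\eta)$. By (5), the second is at most $C\|X(w^+-w)\|_n$. ∎

## F Proof of Theorem 3

Rescale so that $\sigma=1$. By the Varshamov–Gilbert bound for constant-weight codes, for every $t>0$ there are $s$-sparse vectors $w^{(1)},\dots,w^{(N)}$ of Euclidean norm $t$, at mutual distances at least $ct$, with $N\ge2$ and $\log N\ge cs\log(d/s)$. Add $w^{(0)}=0$.

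We use Fano's inequality in the form of [20, Theorem 2.5]. If the data laws satisfy $\mathrm{KL}(P_j\|P_0)\le\frac1{16}\log N$ for all $j$, then every estimator has error at least $ct$ with probability at least $c$ under one of them.

With $z^*\equiv1$, the divergence is at most $Cnt^2$. Taking $t=c\rho$ proves the first claim.

Now let $\gamma\le1$. Under parameter $w$, draw the attributes independently with
$$\mathbb E[z_i^*\mid x_i]=-\operatorname{clip}(x_i^\top w/\gamma).$$
Let $p_u$ be the density of $y$ given $x^\top w=u$, and let $M_k(u)=\mathbb E[(u+\gamma z^*)^k\mid u]$.

**The case $|u|\le\gamma$.** Here $M_1(u)=0$ and $M_2(u)=\gamma^2-u^2$. For $k\ge3$,
$$|M_k'(u)|=\Big|k\,\mathbb E[(u+\gamma z^*)^{k-1}\mid u]-\frac{(u+\gamma)^k-(u-\gamma)^k}{2\gamma}\Big|\le2k(2\gamma)^{k-1}\le k2^k\gamma^2 .$$
Also $p_0(y)=\varphi(y)\cosh(\gamma y)\exp(-\gamma^2/2)\ge\varphi(y)/2$. The Hermite expansion $p_u/\varphi=\sum_kM_k(u)\mathrm{He}_k/k!$ therefore gives
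$$\mathrm{KL}(p_u\|p_0)\le\chi^2(p_u\|p_0)\le2\sum_{k\ge1}\frac{(M_k(u)-M_k(0))^2}{k!}\le C(u^4+\gamma^4u^2).$$

**The case $|u|>\gamma$.** Convexity of the divergence gives
$$\mathrm{KL}(p_u\|p_0)\le(|u|+2\gamma)^2/2\le5u^6/\gamma^4.$$

Average over the Gaussian variable $u=x^\top w$, where $\|w\|_2=t\le\gamma^2$. The divergence for $n$ samples is at most
$$Cn\big(t^4+\gamma^4t^2+t^6/\gamma^4\big)\le Cn\gamma^4t^2 .$$
Fano's inequality thus applies with $t=c\min\{\rho/\gamma^2,\gamma^2\}$. Restoring the scale $\sigma$ proves the second claim. ∎
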